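# Learning from Close Calls: When Censoring Corrects Misspecified Learning in Optimal-Stopping Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

I ask whether a society with a wrong model can be led to the right decisions by discarding data. Bayesian agents take turns solving a finite-horizon optimal-stopping problem. Their theories forecast the gain from continuing, taking the current state as given, and may all be false. Only *close calls* are recorded: cases where an agent continued but would have stopped after a slightly better draw. The recording rules use no knowledge of the truth or of the bias. Under regularity conditions, I prove two optimality theorems. If the theories form a compact convex Gaussian regression model, of any dimension, and one of them recommends the optimal stopping rule, then behavior converges to that rule almost surely. For a general set of theories, recording close calls as noisy bits makes long-run average welfare optimal, provided the prior has enough mass near a theory whose relative forecast error is at most some $\rho<1$. Such a theory may overstate the stakes by any factor below two. Beyond two, there are problems in which no rule that processes histories one at a time succeeds. In two-period Gaussian search, close calls eliminate the early stopping caused by a gambler's fallacy of any strength.

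# 1 Introduction

An organization that stops searching never finds out what a longer search would have produced. He (2018) shows that this gap in the record matters when its members believe in the gambler's fallacy. They see a second job candidate only after a weak first one, expect a reversal that does not come, and conclude that late candidates are poor. In the long run they stop too early.

His analysis also shows that the censoring has no long-run effect on agents whose model is correct. Censoring is therefore a potential instrument, and one that acts only on people who are mistaken. This paper asks whether some way of censoring the record leads mistaken agents to *optimal* behavior, without anyone knowing what their mistake is.

Restoring the missing data is not the answer. A misspecified Bayesian settles on the theory that best fits the average record, while a good decision requires being right at the margin. I study the opposite intervention, which deletes almost everything. Suppose a firm files a report only when a manager rejects a candidate she very nearly hired. The prevailing belief predicts a gain of about zero in every such report. Any systematic gain or loss is then both a forecast error and evidence that the hiring standard is wrong. Improving the fit and improving the decision become the same task.

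I prove three main results. The first two hold at any finite horizon, under regularity conditions stated in Sections 4 and 5.

Theorem 1 concerns Gaussian regression models with a compact convex parameter set for each period. Suppose some parameter recommends the optimal stopping rule, however wrong its predictions. If only close calls are kept, beliefs converge to that parameter almost surely from every full-support prior. The proof shows that true welfare is a Lyapunov function for Bayesian learning.

Theorem 2 drops convexity, finite dimension, and the Gaussian form. Each recorded close call is now reduced to a noisy verdict on whether continuing paid off. Long-run average welfare is optimal if the prior has enough mass near one theory whose relative error about the gain from continuing is at most some $\rho<1$. That theory must get the sign right, but it may nearly double the stakes.

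Theorem 3 shows that the factor of two is sharp, and not only for my rule. For every larger factor there is a two-period problem in which *every* rule that processes histories one at a time fails with high probability. This includes rules designed with full knowledge of the environment.

For He's two-period search problem I also prove a converse. A deletion rule that does not look at second draws, keeps infinitely many histories, and leads to the optimal cutoff must eventually keep almost nothing but close calls.

One restriction applies throughout. Agents use their theories as a statistician uses a regression, taking the state at which a decision is made as given. In two periods with a known distribution of the first draw, this is ordinary Bayesian updating on a complete model. With more periods, it means that agents do not treat the frequency of intermediate states as evidence about their theories.

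## 1.1 Related Theoretical Work

Work on misspecified learning mostly takes the feedback as given and studies where beliefs go (Berk, 1966; Esponda and Pouzo, 2016; Heidhues, Kőszegi, and Strack, 2021; Esponda, Pouzo, and Yamamoto, 2021; Fudenberg, Lanzani, and Strack, 2021; Frick, Iijima, and Ishii, 2023). He (2022) proves almost-sure convergence to a suboptimal steady state in two-period stopping problems. Besbes and Zeevi (2015) and Cho and Libgober (2022) design pricing algorithms that do well with a linear model of nonlinear demand. Their designer controls estimation and actions, whereas mine controls only the record.

The closest precedent for Theorem 1 is in active learning. Mussmann and Liang (2018) show that labeling points near a classifier's boundary amounts to preconditioned gradient descent on a smoothed zero-one loss. Liu and Li (2023) derive the objectives induced by other sampling rules. The two-period case of my Lemma 2 is this observation in an economic setting. The optimality of stationary points has antecedents in Diakonikolas, Kontonis, Tzamos, and Zarifis (2020) for classification and Bhandari and Russo (2024) for policy gradients. Theorem 1 joins these ideas to an analysis of the exact posterior, and obtains global almost-sure optimality in a dynamic problem.

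I know of no counterpart to Theorems 2 and 3. The proof of Theorem 2 uses the standard bound on the log loss of a Bayesian mixture (Barron, 1998). Its relative-error condition resembles one that Liu, Yin, and Wang (2023) impose on linear bandits. The proof of Theorem 3 uses a power of the posterior odds as a supermartingale, as in Frick, Iijima, and Ishii (2023).

## 1.2 Roadmap

Section 2 sets out the model, and Section 3 applies it to the gambler's fallacy. Section 4 treats regression models. Section 5 treats general sets of theories. Proofs not given in the text are in Appendix A.

# 2 Model

## 2.1 The Stage Game

There are $L\ge2$ periods. The state in period $t$ is $x_t=(z_t,v_t)$, where $v_t\in\mathbb R$ is the current draw and $z_t$ collects other information. Objectively, the states form a Markov chain. Stopping in period $t$ pays $u_t(x_t)$, which is integrable, and the agent must stop by period $L$. All functions and kernels are measurable.

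A **stopping rule** is $\pi=(\pi_t)_{t<L}$, where $\pi_t(x)=1$ means continue and $\pi_t(x)=0$ means stop. Its objective expected payoff is $W(\pi)$. Let $J_t^\pi$ be the indicator that $\pi$ reaches period $t$.

The **gain from continuing**, $G_t$, is the payoff from continuing at $t$ and following $\pi$ afterwards, minus $u_t(x_t)$. Its objective mean is $\Delta_t^\pi(x)=\mathbb E[G_t\mid x_t=x]$. Backward induction gives the optimal rule $\pi^\bullet$, with gains $\Delta^\bullet_t$, decisions $\pi_t^\bullet=\mathbf 1\{\Delta_t^\bullet>0\}$, and payoff $W^\bullet$.

I will use the following standard identity (Kakade and Langford, 2002). It holds for any Markov law and any initial state.

**Lemma 1.** *For any two rules,*
$$W(\pi)-W(\pi')=\sum_{t<L}\mathbb E\big[J_t^{\pi}\,(\pi_t-\pi'_t)(x_t)\,\Delta_t^{\pi'}(x_t)\big].$$

*Proof.* Start from $\pi'$ and replace $\pi'_t$ by $\pi_t$ for $t=1,2,\dots$ in turn. The $t$-th replacement changes the payoff by the $t$-th summand. □

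## 2.2 Theories and Beliefs

**Definition 1.** A **theory** $\theta$ specifies a distribution of $G_t$ for each period $t<L$, state $x$, and rule for the later periods. Its mean $A_t^{\theta,\pi}(x)$ is the theory's **forecast**. A theory is **direct** if it does not depend on the rule. It is **structural** if it is derived from a Markov transition law for the states.

Agents $n=1,2,\dots$ play independent copies of the stage game. They share a prior $\nu_0$ on a set $\Theta$ of theories, which need not contain the truth. Agent $n$ inherits the public belief $\nu_{n-1}$. Her rule $\pi^n$ is defined backwards: she continues exactly when
$$\int A_t^{\theta,\pi^n}(x)\,\nu_{n-1}(d\theta)>0 .$$
Her game may produce a public record. The belief $\nu_n$ follows from Bayes' rule, using each theory's likelihood of the recorded outcome given the recorded state. States alone do not change the belief. For structural theories that agree on the law of $(x_1,\dots,x_{L-1})$, this is full Bayesian updating.

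## 2.3 Close Calls

Suppose an agent continues exactly when her draw is below a cutoff $c$. Her decision is an **$\varepsilon$-close call** if $c-\varepsilon\le v<c$. The next definition extends this to rules without a single cutoff.

**Definition 2.** Suppose an agent reaches the state $(z,v)$. Holding $z$ fixed, consider her decisions on the grid of draws $v+\varepsilon\mathbb Z$. Her decision is an **$\varepsilon$-close call** if $v$ is the highest grid point at which she would continue, or lies immediately below the lowest grid point at which she would stop.

In either case she continues at $v$ and would stop at $v+\varepsilon$. Recognizing a close call requires only her stopping rule.

**Definition 3.** Fix windows $\varepsilon_n\in(0,1]$ with $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$. Under the **close-call rule**, agent $n$ is assigned an independent, uniformly random audit period $t<L$. If she has an $\varepsilon_n$-close call in that period, then $(t,x_t,G_t)$ is recorded. Otherwise nothing is recorded.

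When $L=2$, the rule simply deletes every history that is not a close call.

# 3 Illustrative Example: Search with the Gambler's Fallacy

Consider the search problem of He (2018, Section 4), allowing unequal means. There are two independent draws $X_t\sim\mathcal N(\mu_t^\bullet,\sigma^2)$, and the agent receives the draw at which she stops. She knows $\mu_1^\bullet$ and believes
$$X_2\mid X_1=v\ \sim\ \mathcal N\big(\mu_2+\gamma(v-\mu_1^\bullet),\sigma^2\big)$$
for a fixed $\gamma<0$ and an unknown $\mu_2$.

Put $\kappa=1-\gamma$ and $\theta=(\mu_2-\gamma\mu_1^\bullet)/\kappa$. Her forecast of the gain is $\kappa(\theta-v)$, so her cutoff is the posterior mean of $\theta$. The objective gain is $\theta^*-v$, where $\theta^*=\mu_2^\bullet$ is the optimal cutoff.

Suppose society settles at a cutoff $c$, and the first draws accompanying the recorded second draws average $\bar v$. The likelihood equation matches the average forecast to the average gain, which gives
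$$\theta^*-c=|\gamma|\,(c-\bar v).\tag{1}$$
If all histories are kept, then $\bar v<c$, and (1) is He's early-stopping result. If second draws are observed even after stopping, then $\bar v=\mu_1^\bullet$, and the cutoff is still wrong unless the two means are equal. The error vanishes exactly when $\bar v=c$.

**Proposition 1.** *Let the support of the prior on $\theta$ be a compact interval with $\theta^*$ in its interior, and let $\gamma<0$ be arbitrary.*

*(a) Under the close-call rule, cutoffs converge to $\theta^*$ almost surely.*

*(b) Consider any rule that decides whether to keep a continuing history without looking at its second draw. Almost surely, if infinitely many are kept and cutoffs converge to $\theta^*$, then the average distance between the cutoff and the first draw in the kept histories tends to zero.*

Part (a) is a special case of Theorem 1. Agents never abandon the fallacy, and their limiting belief about $\mu_2$ is generally false. The two errors offset each other exactly at the optimal cutoff.

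# 4 Learning Dynamics in Regression Models

Let $\Theta=\prod_{t<L}\Theta_t$, where each $\Theta_t\subset\mathbb R^{d_t}$ is compact and convex. Theory $\theta$ is the direct theory
$$G_t\sim\mathcal N\big(\kappa\,[c_t(z_t;\theta)-v_t],\ \sigma^2\big),\qquad c_t(z;\theta)=\theta_t\cdot\phi_t(z)+g_t(z).\tag{2}$$
The slope $\kappa>0$, variance $\sigma^2$, covariates $\phi_t$, and offsets $g_t$ are held dogmatically, and all may be wrong. The objective gain need not be linear or Gaussian.

Agents use the cutoffs of their posterior mean. I identify $\theta$ with its cutoff rule and write $W(\theta)$, $J_t^\theta$, and $\Delta_t^\theta$.

**Assumption 1.** *The prior has full support on $\Theta$, and for each $t<L$:*

*(a) The functions $\phi_t$ and $g_t$ are bounded, and $\mathbb E[J_t^\theta\phi_t\phi_t^\top]$ is positive definite for every $\theta$.*

*(b) Given $z_t$ and the earlier states, $v_t$ has a density $p_t(z_t,v)$ that is bounded, positive, and continuous in $v$.*

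*(c) The gain $\Delta_t^\theta(z,v)$ is continuous in $(v,\theta)$. The moment $\mathbb E[G_t^2\mid x_t=(z,v)]$ is bounded uniformly over $\theta$, $z$, and $v$ in any bounded set.*

Say that $\theta^*$ **recommends the optimal rule** if $\Delta^\bullet_t(z,v)$ has the same sign as $c_t(z;\theta^*)-v$ for all $t,z,v$.

**Theorem 1.** *Suppose Assumption 1 holds and some $\theta^*\in\Theta$ recommends the optimal rule. Under the close-call rule, almost surely, $\nu_n$ converges weakly to the point mass at $\theta^*$ and $W(\pi^n)\to W^\bullet$.*

Some hypothesis of this kind is unavoidable. The posterior mean lies in $\Theta$, so no record can give a payoff above $\max_\Theta W$.

The proof starts by comparing likelihood with welfare. Let $\varepsilon\,Q(\theta;\vartheta,\varepsilon)$ be the expected log-likelihood of $\theta$ contributed by an agent with rule $\vartheta$ and window $\varepsilon$. Terms free of $\theta$ are dropped.

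**Lemma 2.** *Under Assumption 1, $Q$ is quadratic in $\theta$. Its coefficients extend continuously to $(\vartheta,\varepsilon)\in\Theta\times[0,1]$, and its Hessian is uniformly negative definite. Welfare is continuously differentiable on $\Theta$, with*
$$\nabla_{\theta_t}W(\theta)=\mathbb E\big[J_t^\theta\,\phi_t(z_t)\,(\Delta_t^\theta p_t)\big(z_t,c_t(z_t;\theta)\big)\big].\tag{3}$$
*Writing $\nabla Q$ for the gradient in the first argument,*
$$\nabla Q(\theta;\theta,0)=\frac{\kappa}{(L-1)\sigma^2}\,\nabla W(\theta).\tag{4}$$

New records thus push beliefs in the direction that raises true welfare. A Bayesian also retains old records, which were generated by other rules. The next result shows that they do not undo the effect. Let
$$S=\{\theta\in\Theta:\nabla W(\theta)\cdot(\theta'-\theta)\le0\text{ for all }\theta'\in\Theta\}$$
be the set of stationary points of welfare.

**Proposition 2.** *Suppose Assumption 1 holds and $W(S)$ has empty interior. Under the close-call rule, almost surely, the posterior variance tends to zero, $W(\pi^n)$ converges, and every limit point of the posterior mean lies in $S$.*

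This proposition applies even when no theory recommends the optimal rule, though a stationary point need not then be the best rule available. When some theory does recommend it, there is only one stationary point.

*Proof of Theorem 1.* Take $\theta\in S$ and argue backwards in $t$. Suppose $\theta_s=\theta_s^*$ for all $s>t$. Then $\Delta_t^\theta=\Delta_t^\bullet$. Write $c=c_t(z_t;\theta)$ and $c^*=c_t(z_t;\theta^*)$. Stationarity and (3) give
$$0\ \ge\ \nabla_{\theta_t}W(\theta)\cdot(\theta_t^*-\theta_t)=\mathbb E\big[J_t^\theta\,p_t(z_t,c)\,\Delta_t^\bullet(z_t,c)\,(c^*-c)\big].$$
The product $\Delta_t^\bullet(z_t,c)(c^*-c)$ is positive whenever $c\ne c^*$. Hence $c=c^*$ almost surely on $\{J_t^\theta=1\}$, and Assumption 1(a) gives $\theta_t=\theta_t^*$. So $S\subseteq\{\theta^*\}$, and Proposition 2 applies. □

# 5 Learning Dynamics with General Sets of Theories

## 5.1 Verdicts on Close Calls

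Now let $\Theta$ be any measurable set of theories. It may be finite or infinite-dimensional, and its members may disagree about the whole distribution of the gain.

Two new difficulties arise. A theory can win by fitting features of the gain other than its mean. A good theory can also lose on early decisions because it mispredicts the cost of later mistakes. The following rule reports only a bit whose likelihood is governed by the mean, and it audits later periods more often.

**Definition 4.** Put $\varepsilon_n=n^{-1/4}$, $K_n=n^{1/4}$, and $h_n=\log(n+2)$. Under the **verdict rule**, agent $n$'s audit period is $t<L$ with probability $q_{t,n}$ proportional to $h_n^t$. If she has an $\varepsilon_n$-close call in that period, then $(t,x_t,b)$ is recorded. The verdict $b\in\{-1,1\}$ is drawn with mean $G_t/K_n$, truncated to $[-\frac12,\frac12]$. Otherwise nothing is recorded.

**Assumption 2.** *There are constants $M,C>0$ such that, with $B=[-M-1,M+1]$, the following hold for all $t<L$.*

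*(a) For every theory, rule, and $z$, the forecast is positive for $v\le-M$, negative for $v\ge M$, and $C$-Lipschitz in $v$ on $B$. For $v\in B$, the conditional second moment of $G_t$ is at most $C$ under every rule, both objectively and under every theory.*

*(b) The gain $\Delta_t^\bullet(z,v)$ is nonincreasing in $v$.*

*(c) There is a probability measure $\zeta_t$ such that the objective law of $x_t$ given $x_{t-1}$ has a density with respect to $\zeta_t(dz)\,dv$ on $\{v\in B\}$. This density is at most $C$. It is at least $1/C$ when $t=1$ or $v_{t-1}\in B$.*

The next assumption concerns a benchmark theory $\theta^*\in\Theta$. Let $U_r$ be the set of theories whose forecasts are within $r$ of those of $\theta^*$, for all periods, rules, and states with $v\in B$.

**Assumption 3.** *The theory $\theta^*$ is either direct, or structural with transitions that obey the upper bound in Assumption 2(c). For some $C$, the prior satisfies $\nu_0(U_r)\ge\exp(-Cr^{-C})$ for all $r\in(0,1)$.*

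The prior condition holds if $\theta^*$ is an atom. It also holds for a Lipschitz parametrization by a compact box, when the prior density is bounded away from zero.

**Definition 5.** The theory $\theta^*$ is **$\rho$-accurate** if
$$\big|A_t^{\theta^*,\pi^\bullet}(x)-\Delta_t^\bullet(x)\big|\le\rho\,\big|\Delta_t^\bullet(x)\big|\qquad\text{for all }t<L\text{ and all }x.$$

**Theorem 2.** *Suppose Assumptions 2 and 3 hold and $\theta^*$ is $\rho$-accurate for some $\rho<1$. Under the verdict rule, almost surely,*
$$\frac1N\sum_{n=1}^N W(\pi^n)\to W^\bullet .$$

To see why, note that society regards the verdict on a close call as nearly a fair coin, whatever its belief. A theory forecasting $A$ when the truth is $\Delta$ therefore gains log posterior weight at a rate roughly proportional to $\Delta^2-(\Delta-A)^2$. For $\theta^*$, and with optimal later decisions, this is at least $(1-\rho^2)\Delta^2$. Posterior weight cannot exceed one. So the objective gain at close calls must be near zero most of the time, which means that society is indifferent in the right places.

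The theorem does not say that society comes to believe $\theta^*$. It also covers a correctly specified society that meets Assumptions 2 and 3, since the truth is $0$-accurate.

## 5.2 The Factor of Two Is Sharp

A **history-by-history rule** passes each agent's realized draws through a Markov kernel and publishes the output. The kernel may depend on all earlier outputs, may be tailored to the environment, and may even use draws that the agent never saw. Agents know the kernel and apply Bayes' rule.

**Theorem 3.** *For every $\rho>1$ and $\delta>0$ there is a two-period problem with two theories that satisfies Assumptions 2 and 3 and has the following properties.*

*(a) The theory $\theta^*$ is $\rho$-accurate, and its forecast always has the correct sign.*

*(b) Under every history-by-history rule, with probability at least $1-\delta$, we have $W(\pi^n)\le W^\bullet-\frac18$ for all $n$.*

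*Proof.* The agent receives the draw at which she stops. Objectively and under both theories, $X_1\sim\mathcal N(0,1)$ and $X_2\in\{-H,H\}$. Objectively, $X_2$ has conditional mean zero, so $\Delta^\bullet_1(v)=-v$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to one on $[1,2]$, and zero outside $(0,3)$. Choose $\lambda\in(\frac1{1+\rho},\frac12)$. Given $X_1=v$, let the mean of $X_2$ be
$$-\rho v\chi(v)\ \text{ under }\theta^*,\qquad \frac{\lambda}{1-\lambda}\,\rho v\chi(v)\ \text{ under }\theta'.$$
Property (a) and the assumptions hold for any prior with full support. The joint laws of the draws satisfy $P^\bullet=\lambda P^*+(1-\lambda)P'$.

As $H\to\infty$, the ratio $dP^*/dP'$ tends uniformly to one. Since $\lambda<\frac12$, we can choose $H$ large and $\alpha\in(0,1)$ small so that this ratio is at most
$$\bar\ell=\frac{(1-\lambda)(1-\alpha)}{\lambda(1+\alpha)} .$$
Fix the past outputs, and let $\ell$ be the likelihood ratio of the next one. It is a conditional expectation of $dP^*/dP'$ under $P'$, so $\ell\le\bar\ell$ and $\mathbb E_{P'}\ell=1$. The function $\psi(\ell)=(1-\lambda)\ell^\alpha+\lambda\ell^{1+\alpha}$ is concave on $(0,\bar\ell]$. Kernels preserve mixtures, so
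$$\mathbb E_{P^\bullet}[\ell^\alpha]=\mathbb E_{P'}[\psi(\ell)]\le\psi(1)=1 .$$
Thus $O_n^\alpha$ is a supermartingale, where $O_n=\nu_n(\theta^*)/\nu_n(\theta')$.

On $[1,2]$ the two forecasts are $-(1+\rho)v$ and $av$, where $a=\lambda\rho/(1-\lambda)-1>0$. Agents therefore continue on $[1,2]$ whenever the odds are below $\bar O=a/(1+\rho)$. By Lemma 1, this costs at least $\mathbb P[1\le X_1\le2]>\frac18$. The maximal inequality bounds the probability that the odds ever reach $\bar O$ by $(O_0/\bar O)^\alpha$. Choose $O_0>0$ to make this at most $\delta$. □

Theorem 3 does not cover a planner who privately pools many histories, estimates the optimal rule, and announces it. The point of Theorems 1 and 2 is that no such estimation is needed.

## 5.3 The Gambler's Fallacy with $L$ Periods

Consider search without recall over $L$ periods. Objectively, the draws are independent, with finite variances and positive continuous densities. The optimal cutoffs are $c^\bullet_{L-1}=\mathbb EX_L$ and $c^\bullet_t=\mathbb E\max(X_{t+1},c^\bullet_{t+1})>c^\bullet_{t+1}$.

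Agents forecast with the structural theories
$$X_{t+1}\mid X_t=v\ \sim\ \mathcal N(a_{t+1}+\gamma v,\sigma^2),\qquad|\gamma|<1 .$$
This is the model of He (2018, Appendix C) with one-period memory, used for conditional forecasts as in Section 2.2. Agents are uncertain about the intercepts $a$, and possibly about $\sigma$. With $\xi\sim\mathcal N(0,1)$, consider the condition
$$\inf_{D\in\mathbb R}\ \mathbb E\big[(\sigma\xi-D)^++|\gamma|(D-\sigma\xi)^+\big]<c_t^\bullet-c_{t+1}^\bullet\qquad\text{for all }t\le L-2.\tag{5}$$
It is vacuous for $L=2$. For any $L$, it holds when either $\sigma$ or $|\gamma|$ is small enough.

**Corollary 1.** *If $\sigma$ satisfies (5), there are intercepts $a^*$ for which $(a^*,\sigma)$ is $|\gamma|$-accurate. Suppose the prior on the uncertain parameters has a density bounded away from zero on a compact box containing this theory, and variances in the box are positive. Then the verdict rule makes long-run average welfare optimal almost surely.*

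Condition (5) limits the option value that a believer in reversals attaches to a bad next draw. If that value is too large, no intercept makes her as willing to stop as she should be.

# Appendix

# A Proofs Omitted from the Text

Below, $k$ and $C$ are positive constants that do not depend on the agent's index and may change from line to line.

## A.1 Proof of Proposition 1

For (a), the example is (2) with $\phi_1=1$ and $g_1=0$. Assumption 1 holds and $\theta^*$ recommends the optimal rule, so Theorem 1 applies.

For (b), list the kept continuing histories as $(v_j,y_j)$, with cutoffs $c_j>v_j$. Selection does not depend on the second draw, so $\bar y_N\to\theta^*$ almost surely when the list is infinite. The likelihood of the first $N$ histories is proportional to
$$\exp\Big(-\frac{N\kappa^2}{2\sigma^2}(\theta-\hat\theta_N)^2\Big),\qquad\hat\theta_N=\bar v_N+\frac{\bar y_N-\bar v_N}{\kappa}.$$
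The posterior mean is increasing in $\hat\theta_N$. If $\hat\theta_N$ is held at an interior point of the support, the posterior mean converges to that point. Convergence of the cutoffs to $\theta^*$ therefore forces $\hat\theta_N\to\theta^*$. Since $\kappa\ne1$, it follows that $\bar v_N\to\theta^*$. As $c_j\to\theta^*$ too, the average of $c_j-v_j$ tends to zero. □

## A.2 Proof of Lemma 2

Write $f_t^\theta(z,v)=\kappa[c_t(z;\theta)-v]$. Up to a term free of $\theta$, a record has log-likelihood $\sigma^{-2}[G_tf_t^\theta-(f_t^\theta)^2/2]$. Hence
$$Q(\theta;\vartheta,\varepsilon)=\frac1{(L-1)\sigma^2}\sum_{t<L}\mathbb E\Big[J_t^\vartheta\int_0^1\Big(\big[\Delta_t^\vartheta f_t^\theta-\tfrac12(f_t^\theta)^2\big]p_t\Big)\big(z_t,c_t(z_t;\vartheta)-\varepsilon s\big)\,ds\Big].$$
This formula also defines $Q$ at $\varepsilon=0$. It is quadratic in $\theta$.

Ties have probability zero, so $J_t^\vartheta$ is almost surely continuous at each given $\vartheta$. The cutoffs are bounded, and hence so is the integrand. Dominated convergence shows that the coefficients are continuous in $(\vartheta,\varepsilon)$.

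The Hessian is block diagonal. Its $t$-th block is a negative multiple of $\mathbb E[J_t^\vartheta\phi_t\phi_t^\top\int_0^1p_t\,ds]$. It is negative definite by Assumption 1(a) and (b), and uniformly so by compactness.

By Lemma 1,
$$W(\theta')-W(\theta)=\sum_{t<L}\mathbb E\Big[J_t^{\theta'}\int_{c_t(z_t;\theta)}^{c_t(z_t;\theta')}(\Delta_t^\theta p_t)(z_t,v)\,dv\Big].$$
Rescale each inner integral to $[0,1]$. The right side becomes $(\theta'-\theta)\cdot D(\theta',\theta)$, where $D$ is continuous on $\Theta^2$ and $D(\theta,\theta)$ is given by (3). Thus
$$W(\theta')-W(\theta)=\nabla W(\theta)\cdot(\theta'-\theta)+o(|\theta'-\theta|)$$
uniformly on $\Theta$. Finally, differentiate $Q$ and set $\vartheta=\theta$ and $\varepsilon=0$. Since $f_t^\theta$ vanishes at its own cutoff, we obtain (4). □

## A.3 Proof of Proposition 2

Let $\bar\theta_n$ be the mean of $\nu_n$, and put
$$Q_n=Q(\cdot\,;\bar\theta_{n-1},\varepsilon_n),\qquad T_n=\sum_{j\le n}\varepsilon_j,\qquad\Lambda_n=\sum_{j\le n}\varepsilon_jQ_j .$$
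By Lemma 2, $\Lambda_n$ is $kT_n$-strongly concave and $CT_n$-Lipschitz on $\Theta$. Let $\theta_n$ be its maximizer.

**Step 1: The posterior concentrates near $\theta_n$.** The realized log-likelihood minus $\Lambda_n$ is a quadratic polynomial in $\theta$. Its coefficients are martingales whose $j$-th increments have conditional variance at most $C\varepsilon_j$. Since $\sum_j\varepsilon_j/T_j^2<\infty$, the martingale strong law shows that the difference is almost surely $o(T_n)$, uniformly on $\Theta$. Fix such a realization.

Full support and compactness give a bound $\beta(r)>0$ below the prior mass of every $r$-ball centered in $\Theta$. For any $\eta>0$,
$$\nu_n\{|\theta-\theta_n|>\eta\}\le\beta(r)^{-1}\exp\big(-T_n[k\eta^2/2-Cr-o(1)]\big).$$
This tends to zero when $r$ is small. So the posterior variance vanishes and $\bar\theta_n-\theta_n\to0$.

**Step 2: Movement raises welfare.** Put $D_n=\theta_{n+1}-\theta_n$ and $s_n=\varepsilon_{n+1}/T_{n+1}$. Optimality gives $\nabla\Lambda_n(\theta_n)\cdot D_n\le0$ and $\nabla\Lambda_{n+1}(\theta_{n+1})\cdot D_n\ge0$. Together with strong concavity of $\Lambda_{n+1}$, these imply
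$$\nabla Q_{n+1}(\theta_n)\cdot D_n\ge k|D_n|^2/s_n .$$
In particular, $|D_n|\le Cs_n\to0$. By Step 1 and (4), $\nabla Q_{n+1}(\theta_n)$ is a fixed positive multiple of $\nabla W(\theta_n)$, up to $o(1)$. Therefore
$$W(\theta_{n+1})-W(\theta_n)\ge k|D_n|^2/s_n-o(s_n).\tag{6}$$

**Step 3: Beliefs cannot stall outside $S$.** Let $E\subset\Theta\setminus S$ be compact. By (4), compactness, and uniform continuity, there are $\eta,r>0$ with the following property. For each $\theta\in E$ there is $\theta'\in\Theta$ such that
$$\nabla Q(\omega;\vartheta,\varepsilon)\cdot(\theta'-\omega)\ge\eta\quad\text{whenever }|\omega-\theta|,\ |\vartheta-\theta|,\ \varepsilon\le2r .$$
Suppose $m$ is large, $\theta_m\in E$, and $\theta_m,\dots,\theta_n$ all lie within $r$ of $\theta_m$. For the $\theta'$ associated with $\theta_m$,
$$0\ge\nabla\Lambda_n(\theta_n)\cdot(\theta'-\theta_n)\ge-CT_m+\eta(T_n-T_m).$$
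So $T_n/T_m\le1+C/\eta$, and the path must eventually leave the ball.

Let $n$ now be the first exit time. Since $s_j\le\min\{1,\log(T_{j+1}/T_j)\}$,
$$\sum_{j=m}^{n-1}s_j\le H:=1+\log(1+C/\eta).$$
Cauchy–Schwarz gives $\sum_{j=m}^{n-1}|D_j|^2/s_j\ge r^2/H$. By (6), as $m\to\infty$,
$$W(\theta_n)\ge W(\theta_m)+kr^2/H-o(1),\qquad\min_{m\le j\le n}W(\theta_j)\ge W(\theta_m)-o(1).\tag{7}$$

**Step 4: Convergence.** The remaining argument is familiar from stochastic approximation (Benaïm, Hofbauer, and Sorin, 2005). Suppose $W(\theta_n)$ does not converge. The compact set $W(S)$ has empty interior. So some interval $[a,b]$ with $a<b$ is disjoint from $W(S)$ and lies strictly between the lower and upper limits of $W(\theta_n)$. Apply Step 3 to $E=W^{-1}[a,b]$.

Start at a late date at which welfare exceeds $b$. When welfare exceeds $b$, advance one date. When it lies in $[\frac{a+b}2,b]$, advance to the exit time in (7). At every date reached this way, welfare is at least $\frac{a+b}2$. Between these dates it exceeds $a$. This contradicts the choice of $a$.

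Hence $W(\theta_n)$ converges. The first inequality in (7) then rules out limit points outside $S$. Step 1 transfers both conclusions to $\bar\theta_n$. □

## A.4 Proof of Theorem 2

By Assumption 2(a) and $\rho$-accuracy, every $\pi^n$ agrees with $\pi^\bullet$ when $|v|\ge M$. Measure agent $n$'s mistakes by
$$e_{t,n}=\int(\Delta_t^\bullet)^2\,\mathbf 1\{\pi_t^n\ne\pi_t^\bullet\}\,\zeta_t(dz)\,dv,\qquad e_n=\sum_{t<L}e_{t,n}.$$
Lemma 1, the upper density bound, and Cauchy–Schwarz give $0\le W^\bullet-W(\pi^n)\le C\sqrt{e_n}$. It therefore suffices to show that $N^{-1}\sum_{n\le N}e_n\to0$ almost surely.

In Steps 1–3, condition on the records preceding agent $n$. Write $\pi,\varepsilon,K$ for $\pi^n,\varepsilon_n,K_n$.

**Step 1: Close calls detect mistakes.** Let $I_t$ indicate a close call in period $t$. I claim that
$$\mathbb E[I_t]\le C\varepsilon,\qquad\mathbb E\big[I_t\,\Delta_t^\bullet(x_t)^2\big]\ge k\varepsilon\,e_{t,n}.\tag{8}$$
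Fix $z$ and a grid $w+\varepsilon\mathbb Z$ with $w\in[0,\varepsilon)$. Let $v^+$ be its highest continuation point, and let $v^-$ be the point immediately below its lowest stopping point. Both exist and lie in $(-M-1,M)$. They are the only close calls on the grid. So the set of close-call draws has Lebesgue measure at most $2\varepsilon$, which gives the first bound.

If the agent wrongly continues at a grid point $v$, then $v\le v^+$ and $0\ge\Delta_t^\bullet(z,v)\ge\Delta_t^\bullet(z,v^+)$. If she wrongly stops, then $v>v^-$ and $0<\Delta_t^\bullet(z,v)\le\Delta_t^\bullet(z,v^-)$. At most $2M/\varepsilon+1$ grid points are mistakes. Summing over them and integrating over $w$ and $z$ yields
$$e_{t,n}\le\frac C\varepsilon\int_{\text{close calls}}(\Delta_t^\bullet)^2\,\zeta_t(dz)\,dv .$$
The agent reaches $t$ whenever all her earlier draws lie in $[-M-1,-M]$. By Assumption 2(c), the law of $x_t$ restricted to this event has density at least $C^{-t}$ on $\{v\in B\}$. This gives the second bound.

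**Step 2: The effect of later mistakes.** Fix a state $x$ in period $t$, and define
$$R=\Delta_t^\pi(x)-\Delta_t^\bullet(x),\qquad R^*=A_t^{\theta^*,\pi}(x)-A_t^{\theta^*,\pi^\bullet}(x).$$
Apply Lemma 1 to the game that follows $x$. The upper density bound and Cauchy–Schwarz give $R^2\le C\sum_{s>t}e_{s,n}$.

If $\theta^*$ is direct, then $R^*=0$. If it is structural, apply the same argument under its transition law, using $|A_s^{\theta^*,\pi^\bullet}|\le2|\Delta_s^\bullet|$. In both cases $(R^*)^2$ obeys the same bound.

Write $\Delta=\Delta_t^\pi(x)$ and $A=A_t^{\theta^*,\pi}(x)$. Since $\rho<1$,
$$\begin{aligned}\Delta^2-(\Delta-A)^2&\ge\big(|\Delta_t^\bullet(x)|-|R|\big)^2-\big(\rho|\Delta_t^\bullet(x)|+|R|+|R^*|\big)^2\\&\ge k\,\Delta_t^\bullet(x)^2-C\sum_{s>t}e_{s,n}.\end{aligned}\tag{9}$$

**Step 3: Theories near $\theta^*$ gain weight.** At a recorded state, let $m_\theta/K$ be the mean verdict under $\theta$, and let $d/K$ be the objective mean verdict. Put $\bar m=\int m_\theta\,d\nu_{n-1}$. Bayes' rule multiplies the weight on $\theta$ by
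$$Z_n(\theta)=\frac{1+b\,m_\theta/K}{1+b\,\bar m/K}.$$
Set $Z_n=1$ if there is no record.

The second-moment bound shows that $m_\theta$ and $d$ are bounded, and that truncation changes them by $O(1/K)$. So $d=\Delta+O(1/K)$, and $m_\theta=A+O(r+1/K)$ for $\theta\in U_r$.

At a close call, society's forecast is positive at $v$ and nonpositive at $v+\varepsilon$. By the Lipschitz bound it is at most $C\varepsilon$. Hence $\bar m=O(\varepsilon+1/K)$.

For bounded $m$ with $|m|\le K/2$,
$$\mathbb E\log\Big(1+\frac{bm}K\Big)=\frac12\log\Big(1-\frac{m^2}{K^2}\Big)+\frac dK\operatorname{artanh}\frac mK=\frac{dm-m^2/2}{K^2}+O(K^{-4}).$$
Given the recorded state, every $\theta\in U_r$ therefore satisfies
$$\mathbb E\log Z_n(\theta)\ge K^{-2}\Big[\tfrac12\big(\Delta^2-(\Delta-A)^2\big)-C\big(r+n^{-1/4}\big)\Big].$$

Define $Y_n^r=\int\log Z_n(\theta)\,\nu_0(d\theta\mid U_r)$. Combining the last bound with (8) and (9), and using $\varepsilon K^{-2}=n^{-3/4}$,
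$$\mathbb E[Y_n^r]\ge n^{-3/4}\Big[\sum_tq_{t,n}\Big(k\,e_{t,n}-C\sum_{s>t}e_{s,n}\Big)-C\big(r+n^{-1/4}\big)\Big].$$
For $t<s$ we have $q_{t,n}\le q_{s,n}/h_n$. So the negative terms in $e_{s,n}$ are absorbed by the positive ones for all $n$ beyond some deterministic $n_0$. Also $q_{t,n}\ge h_n^{-(L-2)}/(L-1)$. Thus, for $n\ge n_0$,
$$\mathbb E[Y_n^r]\ge n^{-3/4}\Big[k\,h_n^{-(L-2)}e_n-C\big(r+n^{-1/4}\big)\Big].\tag{10}$$
Moreover $|Y_n^r|\le C/K_n$, and $Y_n^r=0$ when there is no record. By (8), its conditional variance is at most $Cn^{-3/4}$. None of these constants depends on $r$.

**Step 4: Posterior weight is bounded.** By Jensen's inequality,
$$0\ge\log\nu_N(U_r)=\log\int_{U_r}\prod_{n\le N}Z_n\,d\nu_0\ge\log\nu_0(U_r)+\sum_{n\le N}Y_n^r.\tag{11}$$
Take $N=2^j$ and $r=h_N^{-(L-1)}$. The sum of the $Y_n^r$ differs from the sum of their conditional means by a martingale term with variance at most $CN^{1/4}$. By Chebyshev's inequality, this term exceeds $N^{3/16}$ in absolute value with probability at most $CN^{-1/8}$. By Borel–Cantelli, almost surely this happens for only finitely many $j$.

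For all large $j$, (10), (11), and Assumption 3 now give
$$k\,h_N^{-(L-2)}N^{-3/4}\sum_{n=n_0}^Ne_n\le C\Big(h_N^{C(L-1)}+N^{3/16}+h_N^{-(L-1)}N^{1/4}+\log N\Big).$$
Multiplying by $h_N^{L-2}N^{-1/4}$ shows that $N^{-1}\sum_{n\le N}e_n\to0$ along powers of two. Since $e_n\ge0$, the limit holds along all $N$. □

## A.5 Proof of Corollary 1

For a theory and a rule, let $V_t(v)$ be the perceived payoff from period $t$ onward, and let $F_t(v)$ be the perceived payoff from continuing. Then $V_L(v)=v$,
$$F_t(v)=\mathbb E\,V_{t+1}(a_{t+1}+\gamma v+\sigma\xi),$$
and $V_t(v)$ is either $v$ or $F_t(v)$. The forecast is $F_t(v)-v$.

**Accuracy.** Use the rule $\pi^\bullet$. I choose the intercepts backwards so that $F_t$ is $|\gamma|$-Lipschitz and $F_t(c_t^\bullet)=c_t^\bullet$. For $t=L-1$, take $a_L^*=(1-\gamma)c^\bullet_{L-1}$.

Suppose both properties hold at $t+1\le L-1$. Then $V_{t+1}(v)=\max\{v,F_{t+1}(v)\}$ is $1$-Lipschitz, so $F_t$ is $|\gamma|$-Lipschitz. Also
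$$v\le V_{t+1}(v)\le c_{t+1}^\bullet+(v-c_{t+1}^\bullet)^++|\gamma|(c_{t+1}^\bullet-v)^+ .$$
The continuous function $m\mapsto\mathbb EV_{t+1}(m+\sigma\xi)$ is therefore unbounded above. By (5), it takes a value below $c_t^\bullet$. Choose $m$ at which it equals $c_t^\bullet$, and set $a_{t+1}^*=m-\gamma c_t^\bullet$. This completes the induction.

Since $\Delta_t^\bullet(v)=c_t^\bullet-v$, the forecast error is
$$|F_t(v)-F_t(c_t^\bullet)|\le|\gamma|\,|\Delta_t^\bullet(v)| .$$

**Regularity.** Uniformly over rules and over theories in the box, backward induction gives $|V_t(v)|\le C+|v|$ and $|F_t(v)|\le C+|\gamma||v|$. Since $|\gamma|<1$, the sign conditions in Assumption 2(a) hold for large $M$.

Differentiating the Gaussian density bounds the derivative of $F_t$ in $v$ by $C(1+|v|)$. The same differentiation in the intercept and in $\sigma$, with backward induction, gives
$$|F_t^\theta(v)-F_t^{\theta'}(v)|\le C|\theta-\theta'|(1+|v|)$$
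under any common rule. These bounds supply the Lipschitz condition and the prior condition.

The second-moment bounds hold because the objective draws have finite variances and the parameters lie in a compact box. The objective densities are bounded above and away from zero on $B$, and the Gaussian transition densities are bounded. Finally, $\Delta_t^\bullet$ is decreasing. So Assumptions 2 and 3 hold, and Theorem 2 applies. □
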